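\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}

\title{Kronecker Powers of Nontrivial Triangular Matrices\\ Polarize in Almost Every Decoding Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transformation $G^{\otimes n}$, where $G$ is an invertible binary matrix, is studied when its input bits are decoded in a uniformly random order. Suppose that $G$ is triangular up to row and column permutations and is not a permutation matrix. It is shown that almost every order polarizes all binary-input discrete memoryless channels at once, and that, up to a vanishing fraction, the good bits are simply the last ones. This covers Ar\i kan's matrix, as well as every non-permutation matrix that fails to polarize in the natural order. Consequently, a random set of rows of $G^{\otimes n}$ generates a code whose optimal bit error rate vanishes on every symmetric channel with capacity above the code rate. For erasure channels these results hold without the triangularity assumption.
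\end{abstract}

\section{Introduction}

Ar\i kan's polar codes \cite{Ari09} are obtained by selecting rows from a Kronecker power of
\begin{align*}
G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\end{align*}
When the input bits are decoded from first to last, nearly every bit sees a channel that is almost perfect or almost useless. Korada and \c Sa\c so\u glu \cite{KoS08} determined which invertible matrices $G$ can replace $G_2$ here (see also \cite{KSU10}). The exceptions are those that become upper triangular after a column permutation. With such a matrix, every bit sees the original channel.

This criterion depends on how the rows are numbered. Reversing the rows and the columns of $G_2$, for example, makes it upper triangular. One may therefore ask whether the exceptional matrices of \cite{KoS08} are really unable to polarize, or are only being decoded in an unfortunate order. What does a \emph{typical} order do?

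We show that, apart from the permutation matrices, all of them polarize in almost every order, that is, in a fraction of the orders that tends to one. So does $G_2$. Moreover, the positions of the good bits depend on the channel $W$ only through its symmetric capacity $I(W)$: they are essentially the last fraction $I(W)$ of the order. Under bitwise maximum a posteriori (MAP) decoding, the frozen bits may thus be chosen at random. For erasure channels we prove the same for every invertible $G$ that is not a permutation matrix. We do not settle the case of non-triangular matrices on other channels.

In the natural order, the good set of $G_2^{\otimes n}$ differs between channels of equal capacity \cite{HKU09}, and the universal schemes of \cite{HaU14,SaW16} remove this dependence by modifying the construction. The closest earlier results concern one particular reordering of $G_2^{\otimes n}$, by increasing row weight. Abbe and Ye \cite{AbY19} showed that this order polarizes. Its good bits come last because Reed--Muller codes achieve capacity \cite{KKM17,ReP24,AbS23}. Our result says that almost every order shares this property, although a random information set has no preference for heavy rows.

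The proof treats the frozen bits as the output of a second channel, which leads to the code $\{(u,uG^{\otimes n})\}$. We borrow three tools: the area theorem \cite{AKB04}, the comparison of nested codes through two independent looks, due to Reeves and Pfister \cite{ReP24,PfR25}, and the use of large symmetry orbits on erasure channels \cite{KKM17,KCP16}. Here these tools do not locate the threshold. The symmetries at hand are not transitive, and a combination such as $u_j+(uG^{\otimes n})_j$ might be decodable while neither of its terms is. We exclude this by an information count and a rank inequality for Kronecker powers.

\section{Preliminaries}

Let $W:\{0,1\}\to\mathcal{Y}$ be a binary-input discrete memoryless channel (B-DMC), and let $I(W)$ be its mutual information, in bits, under a uniform input. Fix $\ell\geq2$ and an invertible $\ell\times\ell$ matrix $G$ over GF(2). We call $G$ \emph{triangular} if some permutation of its rows and some permutation of its columns make it upper triangular. Put $N=\ell^n$ and $M=G^{\otimes n}$, with rows and columns indexed by $[\ell]^n$, where $[\ell]=\{1,\dots,\ell\}$. Let $U$ be a uniform binary $N$-vector, let $X=UM$, and let $Y$ be the result of sending $X$ through $N$ independent copies of $W$.

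An \emph{order} is a bijection $\pi:[N]\to[\ell]^n$. The channel seen by the $k$th bit in this order has mutual information
\begin{align*}
I_\pi^{(k)}=I\big(U_{\pi(k)};Y,U_{\pi(1)},\dots,U_{\pi(k-1)}\big),
\end{align*}
and these numbers add up to $NI(W)$. With $k_W=\lfloor N(1-I(W))\rfloor$, define
\begin{align*}
\Delta(\pi,W)&=\frac1N\sum_{k\leq k_W}I_\pi^{(k)}+\frac1N\sum_{k>k_W}\big(1-I_\pi^{(k)}\big),\\
h(\pi,W)&=\frac1N H\big(U\mid Y,U_{\pi(1)},\dots,U_{\pi(k_W)}\big).
\end{align*}
The fraction of indices with $I_\pi^{(k)}\in(\delta,1-\delta)$ is at most $\Delta/\delta$. By the chain rule, the second term of $\Delta$ equals $h$, and the first equals $h-(1-I(W)-k_W/N)$. Hence
\begin{align}\label{eqn:h}
h(\pi,W)\leq\Delta(\pi,W)\leq2h(\pi,W).
\end{align}

The channel $W$ is \emph{symmetric} if there is an involution $y\mapsto y\oplus1$ of $\mathcal{Y}$ with $W(y\oplus1\mid1)=W(y\mid0)$. Writing $y\oplus0=y$, we can then represent the output as $\omega\oplus x$, where the \emph{noise} $\omega$ has law $W(\cdot\mid0)$ and is independent of the input $x$. The capacity of a symmetric channel is $I(W)$.

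\begin{observation}\label{obs:symmetric}
For any B-DMC $W$, the symmetric channel $\tilde W(y,d\mid x)=\frac12W(y\mid x+d)$ has the same values $I_\pi^{(k)}$ as $W$.
\end{observation}

Indeed, if $D$ is the vector of the outputs $d$, then $(U+DM^{-1},Y)$ is independent of $D$ and has the law that $(U,Y)$ has under $W$. All channels in the proofs will therefore be symmetric.

\section{Polarization}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be invertible and let $\pi$ be a uniformly random order.
\begin{itemize}
\item[i.] If $G$ is triangular and is not a permutation matrix, then
\begin{align*}
\lim_{n\to\infty}\E\Big[\sup_W\Delta(\pi,W)\Big]=0,
\end{align*}
where the supremum is over all B-DMCs.
\item[ii.] If $G$ is not a permutation matrix, then the same holds with the supremum taken over all binary erasure channels.
\item[iii.] If $G$ is a permutation matrix, then $I_\pi^{(k)}=I(W)$ for all $W$, $\pi$ and $k$.
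\end{itemize}
\end{theorem}

We will derive it from a statement in which $U$ and $X$ play equal roles.

\begin{theorem}\label{thm:two}
Let $Q$ and $W$ be symmetric B-DMCs. Send the bits of $U$ through $Q$ and the bits of $X=UG^{\otimes n}$ through $W$, and let $O$ denote the $2N$ outputs. Suppose that $G$ is not a permutation matrix, and that either $G$ is triangular or both channels are erasure channels. Then
\begin{align*}
\lim_{n\to\infty}\frac1N I(U;O)=\min\{1,I(Q)+I(W)\}.
\end{align*}
\end{theorem}

\begin{remark}
With $Q=W$, Theorem \ref{thm:two} says that the explicit rate-$\frac12$ code $\{(u,uG^{\otimes n})\}$ conveys asymptotically as much information as any code of its rate. For erasure channels it says that if the rows and columns of $G^{\otimes n}$ are kept independently with probabilities $r$ and $c$, then the remaining submatrix has expected rank $N\min\{r,c\}-o(N)$.
\end{remark}

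Theorem \ref{thm:two} follows from Lemmas \ref{lem:triangular}, \ref{lem:erasure} and \ref{lem:count}. The first two show that certain extrinsic estimates polarize, and the third identifies their limit. From now on we write $q=I(Q)$ and $w=I(W)$.

Call two indices in $[\ell]^n$ equivalent if one is obtained from the other by applying a single permutation of $[\ell]$ to all of its digits. An equivalence \emph{class} has at most $\ell!$ elements. A family of \emph{sites} consists, for each $n$, of disjoint nonempty subsets of $[\ell]^n$, each contained in a class, that cover all but $o(N)$ indices. For a site $s$, let $V_s=(U_j,X_j)_{j\in s}$, and let $O_s$ be the corresponding outputs.

Keep each site independently with probability $\alpha$. Let $O^\alpha$ consist of the list of kept sites and their outputs, and let $E_s^\alpha$ be the same data with site $s$ left out. Put $f_n(\alpha)=I(U;O^\alpha)/N$. The following is a form of the area theorem.

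\begin{observation}\label{obs:area}
The function $f_n$ is concave, $f_n(0)=0$, and
\begin{align*}
f_n'(\alpha)=\frac1N\sum_s I(V_s;O_s\mid E_s^\alpha)\in[0,q+w].
\end{align*}
\end{observation}

To see this, give each site its own parameter. The mutual information is affine in each parameter, with slope $I(V_s;O_s\mid E_s^\alpha)=H(O_s\mid E_s^\alpha)-H(O_s\mid V_s)$, and this slope does not increase with $\alpha$. The same argument applies if we condition throughout on a function of $U$, or vary $\alpha$ on some of the sites only.

For a nonzero linear form $\lambda$ on $\{0,1\}^{2|s|}$ and a random variable $T$, let
\begin{align*}
\theta_{s,\lambda}(T)=\E\big[(-1)^{\lambda(V_s)}\mid T\big],\qquad
m_{s,\lambda}(\alpha)=\E\big[\theta_{s,\lambda}(E_s^\alpha)^2\big].
\end{align*}
Thus $m_{s,\lambda}=1$ if the other sites determine $\lambda(V_s)$, and $m_{s,\lambda}=0$ if they leave it uniform. We measure the distance from these extremes by
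\begin{align*}
v_n(\alpha)=\frac1N\sum_{s,\lambda}m_{s,\lambda}(\alpha)\big(1-m_{s,\lambda}(\alpha)\big).
\end{align*}
We will use the standard fact that if concave functions $f_n$ converge pointwise to $f$, then $f_n'(\beta)\to f'(\beta)$ at every interior point $\beta$ where $f$ is differentiable.

\begin{lemma}\label{lem:triangular}
Let $G$ be upper triangular, let $q,w>0$, and take the single indices as sites. Then $f_n$ increases to a concave function $f$, and $v_n(\beta)\to0$ at every $\beta\in(0,1)$ where $f$ is differentiable.
\end{lemma}

\begin{proof}
Write $G^{\otimes(k+n)}=L\otimes M$, where $L=G^{\otimes k}$ is upper triangular in the lexicographic order and has unit diagonal. Arrange the indices $(a,i)\in[\ell]^k\times[\ell]^n$ in an array with rows $a$ and columns $i$. The rows of $U$ and $X$ satisfy
\begin{align}\label{eqn:rows}
X_a=U_aM+\sum_{b<a}L_{ba}U_bM.
\end{align}
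Given the earlier rows $U_{<a}$, the sum in (\ref{eqn:rows}) is known and can be removed from the outputs, since $W$ is symmetric. The outputs of the earlier rows are then irrelevant, and row $a$ becomes a copy of the system defined by $M$.

Fix $\beta$. Let $O_a^\alpha$ be the data from row $a$ when its sites are kept with probability $\alpha$, define $O_{<a}^\beta$ likewise for the earlier rows, and set
\begin{align*}
e(\alpha)=\ell^{-k-n}\sum_a I(U;O_a^\alpha\mid O_{<a}^\beta).
\end{align*}
This function is concave, and $e(\beta)=f_{k+n}(\beta)$ by the chain rule. Each term equals $H(O_a^\alpha\mid O_{<a}^\beta)-H(O_a^\alpha\mid U)$, so further conditioning on $U_{<a}$ can only decrease it. Therefore
\begin{align}\label{eqn:monotone}
e(\alpha)\geq f_n(\alpha).
\end{align}
Taking $\alpha=\beta$ gives $f_{k+n}\geq f_n$, which proves the first claim.

Now let $k=n$, and let $f$ be differentiable at $\beta$. For a site $j=(a,i)$, consider three observations, all with parameter $\beta$:
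\begin{itemize}
\item $F_j$, the data from the rows before $a$ and from row $a$ without $j$;
\item $E_j=E_j^\beta$, the data from all sites except $j$;
\item $R_j=(F_j,U_{<a})$.
\end{itemize}
The averages over $j$ of $I(V_j;O_j\mid\cdot)$ under these three conditionings are $e'(\beta)$, $f_{2n}'(\beta)$ and $f_n'(\beta)$, respectively. The last two tend to $f'(\beta)$. For $\alpha<\beta$, concavity and (\ref{eqn:monotone}) give
\begin{align*}
e'(\beta)\leq\frac{f_{2n}(\beta)-f_n(\alpha)}{\beta-\alpha}.
\end{align*}
Letting $n\to\infty$ and then $\alpha\uparrow\beta$, we obtain $\limsup_n e'(\beta)\leq f'(\beta)$. Both $E_j$ and $R_j$ contain $F_j$, and for $T\in\{E_j,R_j\}$,
\begin{align*}
I(V_j;O_j\mid F_j)-I(V_j;O_j\mid T)=I(O_j;T\mid F_j)\geq0.
\end{align*}
Hence the average of $I(O_j;T\mid F_j)$ over $j$ tends to zero in both cases.

Since $q,w>0$, the linear map from the law of $V_j$ to the law of $O_j$ is a tensor product of injective maps, and so is injective. Pinsker's inequality therefore gives a constant $c$, depending only on $Q$ and $W$, such that
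\begin{align*}
\E\big[(\theta_{j,\lambda}(T)-\theta_{j,\lambda}(F_j))^2\big]\leq c\,I(O_j;T\mid F_j).
\end{align*}
Thus $\theta_{j,\lambda}(R_j)-\theta_{j,\lambda}(E_j)\to0$ in mean square, on average over $j$. The matrix $M\otimes M$ is unchanged when the rows and columns of the array exchange roles. So the same is true of the observation $C_j$ defined like $R_j$ with columns in place of rows, and
\begin{align}\label{eqn:looks}
\frac1{N^2}\sum_{j,\lambda}\E\big[(\theta_{j,\lambda}(R_j)-\theta_{j,\lambda}(C_j))^2\big]\to0.
\end{align}

Put $\phi=(-1)^{\lambda(V_j)}\theta_{j,\lambda}(R_j)$ and $\psi=(-1)^{\lambda(V_j)}\theta_{j,\lambda}(C_j)$. Let $\omega_t,\omega_t'$ be the noises of $Q$ and $W$ at site $(a,t)$. Writing each candidate for row $a$ as $U_a+u$, Bayes' rule gives
\begin{align*}
\phi=\frac{\sum_u(-1)^{\lambda(u_i,(uM)_i)}p(u)}{\sum_u p(u)},\qquad
p(u)=\prod_{\substack{t\neq i\\ (a,t)\text{ kept}}}Q(\omega_t\mid u_t)\,W(\omega'_t\mid(uM)_t).
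\end{align*}
So $\phi$ depends only on the noises and the keeping decisions in row $a$ outside $j$. Likewise, $\psi$ depends only on those in column $i$ outside $j$. The two are therefore independent. Conditioning on $R_j$ shows that $\E[\phi]=\E[\phi^2]=m_i$, where $m_i=m_{i,\lambda}(\beta)$ refers to the system defined by $M$. Similarly $\E[\psi]=\E[\psi^2]=m_a$. The term $(j,\lambda)$ in (\ref{eqn:looks}) is then
\begin{align*}
\E[(\phi-\psi)^2]=m_i+m_a-2m_im_a\geq m_i(1-m_i)+m_a(1-m_a).
\end{align*}
The left side of (\ref{eqn:looks}) is thus at least $2v_n(\beta)$.
\end{proof}

On erasure channels, symmetry can replace the decomposition (\ref{eqn:rows}). We need Friedgut's junta theorem in the following form. The \emph{total influence} of a function $\chi$ of independent variables is $\sum_t\E[\operatorname{Var}_t\chi]$, where $\operatorname{Var}_t$ is the variance over the $t$th variable with the others fixed.

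\begin{theorem}[{\cite{Fri98}; \cite[Section 10.3]{ODo14}}]\label{thm:junta}
For every finite probability space $\Omega$ and all $B,\epsilon>0$ there is a $\kappa$ with the following property. Every $\{0,1\}$-valued function of any number of independent samples from $\Omega$, with total influence at most $B$, agrees with probability at least $1-\epsilon$ with a $\{0,1\}$-valued function of at most $\kappa$ of the samples.
\end{theorem}

Call an index \emph{typical} if every symbol of $[\ell]$ occurs in it at least $n/(2\ell)$ times. All but $o(N)$ indices are typical, and their classes have exactly $\ell!$ elements.

\begin{lemma}\label{lem:erasure}
Let $Q$ and $W$ be erasure channels, and take the classes of typical indices as sites. Then $\int_0^1v_n(\alpha)\,d\alpha\to0$ for every invertible $G$.
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1)$. The \emph{state} of a site records whether it is kept and which of its bits are erased. The states are independent samples from a space that does not depend on $n$. Given the unerased bits, $\lambda(V_s)$ is either determined or uniform, and the states decide which. So $\chi=\theta_{s,\lambda}(E_s^\alpha)^2$ is a $\{0,1\}$-valued function of the states of the sites other than $s$, with mean $m=m_{s,\lambda}(\alpha)$. Let $\chi_t\leq\chi$ be its value when site $t$ is discarded. The total influence of $\chi$ is at most
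\begin{align*}
\sum_t\E[(\chi-\chi_t)^2]=\sum_t\E[\chi-\chi_t]=\alpha m'(\alpha).
\end{align*}

Choose $i\in s$, and partition the $n$ digit positions into $\ell$ parts according to the digits of $i$. Let $\Gamma$ be the group of permutations of the positions that preserve each part. It preserves $M$, permutes the sites, and fixes every index in $s$. Hence it preserves $\chi$. A typical index that is constant on each part belongs to $s$. Any other typical index is nonconstant on some part, and so has at least $n/(2\ell)$ images under $\Gamma$. Every site other than $s$ therefore has an orbit of size at least $n/(2\ell\cdot\ell!)$.

Suppose that $m'(\alpha)\leq B$, and let $\tilde\chi$ be the approximation given by Theorem \ref{thm:junta}, with mean $\tilde m$. The set of sites on which it depends meets its image under a random element of $\Gamma$ with probability at most $2\ell\cdot\ell!\,\kappa^2/n$. For large $n$, some image of $\tilde\chi$ is thus independent of $\tilde\chi$. Both approximate $\chi$, so $2\tilde m(1-\tilde m)\leq2\epsilon$, and hence $m(1-m)\leq2\epsilon$.

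Since $\epsilon$ is arbitrary, the terms of $v_n(\alpha)$ with $m'(\alpha)\leq B$ contribute $o(1)$ for each $\alpha$. By bounded convergence, they contribute $o(1)$ to the integral. Each remaining term is at most $m'(\alpha)/B$, where $m'\geq0$ and $\int_0^1m'\leq1$. Therefore $\limsup_n\int_0^1v_n\leq4^{\ell!}/B$ for every $B$.
\end{proof}

\section{Convergence}

Lemmas \ref{lem:triangular} and \ref{lem:erasure} also hold for the identity matrix, where $U_j+X_j$ is always known. The next lemma is where permutation matrices must be excluded.

\begin{lemma}\label{lem:count}
Suppose that $G$ is not a permutation matrix and that $q+w<1$. Take any family of sites. If, along a subsequence, $f_n\to f$ pointwise and $v_n(\beta)\to0$ at a point $\beta\in(0,1)$ where $f$ is differentiable, then $f'(\beta)=q+w$.
\end{lemma}

\begin{proof}
All limits are taken along the subsequence. Put $\gamma=q+w-f'(\beta)\geq0$. Choose $\epsilon_n\to0$ such that all but $o(N)$ sites are \emph{regular}, meaning that every $m_{s,\lambda}(\beta)$ is within $\epsilon_n$ of $0$ or $1$. For a regular site, let $K_s$ consist of zero and the forms with $m_{s,\lambda}(\beta)\geq1-\epsilon_n$. For the other sites, let $K_s=\{0\}$.

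The best guess of $\lambda(V_s)$ from $E_s^\beta$ has error probability $\frac12\E[1-|\theta_{s,\lambda}(E_s^\beta)|]$, which lies between $\frac12(1-\sqrt{m_{s,\lambda}})$ and $\frac12(1-m_{s,\lambda})$. The sum of two forms in $K_s$ can therefore be guessed with error at most $\epsilon_n$, and for large $n$ regularity forces it into $K_s$. So $K_s$ is a subspace. Let $Z_s=K_s(V_s)$ be the list of values of its forms, and put $Z=(Z_s)_s$. By Fano's inequality,
\begin{align}\label{eqn:known}
H(Z\mid O^\alpha)\leq\sum_sH(Z_s\mid E_s^\beta)=o(N)\qquad\text{for }\alpha\geq\beta.
\end{align}
We will bound $H(Z)$ from both sides in terms of $\gamma$.

For the upper bound, let $g_n(\alpha)=I(U;O^\alpha\mid Z)/N$, which is concave and vanishes at zero. By (\ref{eqn:known}), $f_n(\alpha)-g_n(\alpha)=H(Z)/N-o(1)$ for $\alpha\geq\beta$. For fixed $\alpha>\beta$ it follows that
\begin{align*}
g_n(\beta)\geq\beta\,\frac{g_n(\alpha)-g_n(\beta)}{\alpha-\beta}
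=\beta\,\frac{f(\alpha)-f(\beta)}{\alpha-\beta}+o(1).
\end{align*}
Letting $\alpha\downarrow\beta$ and using $f(\beta)\leq\beta(q+w)$, we find
\begin{align}\label{eqn:upper}
\limsup_n\frac{H(Z)}N\leq f(\beta)-\beta f'(\beta)\leq\gamma.
\end{align}

For the lower bound, let $\xi=(\xi^u,\xi^x)$ be uniform on $\{0,1\}^{2|s|}$. Let $\eta=(\eta^u,\eta^x)$ be the result of sending its halves through $Q$ and $W$, and put $J_s=I(K_s(\xi);\eta)$. The conditional law of $V_s$ given $E_s^\beta$ has Fourier coefficients $\theta_{s,\lambda}(E_s^\beta)$. The uniform law on the coset $\{z:K_s(z)=Z_s\}$ has coefficients $(-1)^{\lambda(V_s)}$ for $\lambda\in K_s$, and zero otherwise. The mean square differences are $1-m_{s,\lambda}$ and $m_{s,\lambda}$, respectively. On regular sites the two laws are thus at expected total variation distance $o(1)$, uniformly in $s$. Mutual information is uniformly continuous in the input law, and for symmetric channels it is unchanged by translating that law. Hence, on regular sites,
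\begin{align*}
I(V_s;O_s\mid E_s^\beta)=I(\xi;\eta\mid K_s(\xi))+o(1)=|s|(q+w)-J_s+o(1).
\end{align*}
Summing over the sites and using Observation \ref{obs:area} gives
\begin{align}\label{eqn:J}
\frac1N\sum_sJ_s\to\gamma.
\end{align}

To bound $J_s$, note first that any $d$ linearly independent forms in $\xi^x$ have mutual information at most $dw$ with $\eta^x$. Indeed, choose $d$ coordinates on which the forms are invertible. The forms are independent of the remaining coordinates, so conditioning on those can only increase the mutual information, and it makes it exactly $dw$. The same holds for $\xi^u$ with $q$ in place of $w$.

Assume that $q\leq w$; otherwise exchange $U$ and $X$ in what follows. Let $b_s$ be the dimension of the subspace of forms in $K_s$ that involve only $\xi^x$. A basis of a complement of this subspace has linearly independent $\xi^u$-parts, so its values are independent of $(\xi^x,\eta^x)$. Therefore
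\begin{align*}
I(K_s(\xi);\eta^x)&\leq wb_s,\\
I(K_s(\xi);\eta^u\mid\eta^x)&\leq I(K_s(\xi),\xi^x,\eta^x;\eta^u)\leq q(\dim K_s-b_s).
\end{align*}
Since $X$ is uniform, $\sum_sb_s\leq H(Z)$. Lemma \ref{lem:rank} in the Appendix shows that $\sum_s\dim K_s\leq2H(Z)+o(N)$. Together these give
\begin{align*}
\sum_sJ_s\leq q\sum_s\dim K_s+(w-q)\sum_sb_s\leq(q+w)H(Z)+o(N).
\end{align*}
By (\ref{eqn:upper}) and (\ref{eqn:J}), $\gamma\leq(q+w)\gamma$. As $q+w<1$, we conclude that $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Clearly $I(U;O)\leq N\min\{1,q+w\}$, with equality if $q=0$ or $w=0$. So let $q,w>0$. Permuting the rows and columns of $G$ only relabels the coordinates of $U$ and $X$, so a triangular $G$ may be taken to be upper triangular. Choose the sites as in Lemma \ref{lem:triangular} or Lemma \ref{lem:erasure}.

Suppose first that $q+w<1$. The functions $f_n$ are uniformly Lipschitz. By the two lemmas, every subsequence therefore has a further subsequence along which $f_n$ converges to a concave Lipschitz function $f$ and $v_n\to0$ almost everywhere. Lemma \ref{lem:count} gives $f'=q+w$ almost everywhere, so $f(1)=q+w$. Hence $I(U;O)/N\geq f_n(1)\to q+w$.

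If $q+w\geq1$, erase outputs independently so that the sum of the two capacities is as close to $1$ as desired from below, and apply the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part iii holds because $M$ is then a permutation matrix. For the other parts, first fix $W$. Generate $\pi$ by sorting independent uniform labels in $[0,1]$, and let $\mathcal{F}$ be the set of indices with label below $1-w$. Revealing $U_{\mathcal{F}}$ amounts to sending $U$ through an erasure channel $Q$ with $q=1-w$. The set $\mathcal{F}$ is an initial segment of $\pi$, and $\E\big||\mathcal{F}|-k_W\big|\leq2\sqrt N$. Therefore
\begin{align}\label{eqn:frozen}
\Big|\E[h(\pi,W)]-\frac1NH(U\mid O)\Big|\leq\frac2{\sqrt N},
\end{align}
and Theorem \ref{thm:two} gives $\E[h(\pi,W)]\to0$.

Uniformity in $W$ follows by a standard quantization. A symmetric B-DMC is equivalent to a binary symmetric channel whose crossover probability $p\in[0,\frac12]$ is random and known to the receiver. Fix an integer $d$, and increase each $p$ until its binary entropy is a multiple of $1/d$. Then round the probability of each of the $d$ values $p<\frac12$ down to a multiple of $1/d^2$, and assign the excess to $p=\frac12$. The resulting channel $W'$ is degraded with respect to $W$, satisfies $I(W')\geq I(W)-2/d$, and belongs to a finite family that depends only on $d$. It is an erasure channel if $W$ is. Since $0\leq k_{W'}-k_W\leq2N/d+1$,
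\begin{align*}
h(\pi,W)\leq h(\pi,W')+\frac2d+\frac1N.
\end{align*}
Thus $\limsup_n\E[\sup_Wh(\pi,W)]\leq2/d$ for every $d$, and (\ref{eqn:h}) completes the proof.
\end{proof}

\begin{corollary}\label{cor:codes}
Let $G$ be triangular and not a permutation matrix, and let $0<R<C\leq1$. Consider the code generated by a uniformly random set of $\lfloor NR\rfloor$ rows of $G^{\otimes n}$, and let $P_b(W)$ be the average error probability of its information bits under bitwise MAP decoding. Then $\E[\sup_WP_b(W)]\to0$, where the supremum is over symmetric B-DMCs with $I(W)\geq C$. If only erasure channels are considered, $G$ need not be triangular.
\end{corollary}

\begin{proof}
By the quantization above, it suffices to treat one channel with $I(W)>R$. Take the last $\lfloor NR\rfloor$ rows of a random order, and put $a_k=\E[1-I_\pi^{(k+1)}]$. This is the expected entropy of a random one of the remaining bits, given $Y$ and the first $k$ bits. It does not increase with $k$, and $\sum_{k\geq k_W}a_k=N\E[h(\pi,W)]$. For $k=N-\lfloor NR\rfloor$ we therefore have
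\begin{align*}
a_k\leq\frac{\E[h(\pi,W)]}{I(W)-R}\to0.
\end{align*}
The values of the frozen bits do not matter on a symmetric channel, and the MAP error probability of a bit is at most its conditional entropy.
\end{proof}

For triangular matrices, the convergence in Theorem \ref{thm:main} cannot be faster than $1/\sqrt{\log N}$.

\begin{theorem}\label{thm:slow}
If $G$ is triangular, then for every B-DMC $W$ and every $n\geq1$,
\begin{align*}
\E[\Delta(\pi,W)]\geq\frac{I(W)(1-I(W))}{3\ell\sqrt n}-\frac2{\sqrt N}.
\end{align*}
\end{theorem}

\begin{proof}
Take $G$ upper triangular, and $Q$ as in (\ref{eqn:frozen}). The digit sum of a uniform index has variance less than $n\ell^2/12$. By Chebyshev's inequality, some value of this sum is taken on a set $\mathcal{B}$ of at least $N/(3\ell\sqrt n)$ indices. Let $\mathcal{A}$ be the set of indices with a smaller sum. If $M_{ij}=1$ and $i\neq j$, then $i$ has a smaller digit sum than $j$. So $U_{\mathcal{A}}$ determines $X_j$ for $j\in\mathcal{A}$, and determines $U_j+X_j$ for $j\in\mathcal{B}$. It follows that $I(U;O_j\mid U_{\mathcal{A}})$ is zero on $\mathcal{A}$, equals $1-(1-q)(1-w)=1-w(1-w)$ on $\mathcal{B}$, and is at most $q+w=1$ elsewhere. Hence
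\begin{align*}
I(U;O)\leq|\mathcal{A}|+\sum_jI(U;O_j\mid U_{\mathcal{A}})\leq N-w(1-w)|\mathcal{B}|.
\end{align*}
Now apply (\ref{eqn:frozen}) and (\ref{eqn:h}).
\end{proof}

\section{Discussion}

Theorem \ref{thm:main}.i extends to products $G^{(1)}\otimes\dots\otimes G^{(n)}$ of invertible triangular matrices of bounded size, provided that infinitely many of them are not permutation matrices. Indeed, one such matrix then occurs infinitely often, reordering the factors only permutes rows and columns, and (\ref{eqn:monotone}) holds for every invertible upper triangular $L$.

A random order requires no code construction and serves all channels at once, but it has costs. We know of no efficient decoder for it beyond erasure channels. Theorem \ref{thm:slow} should also be compared with the natural order, in which a polarizing matrix leaves only a polynomially small fraction of the bits unpolarized \cite{BGN18}. Finally, Corollary \ref{cor:codes} concerns bit errors. Vanishing block error is obtained by adding an outer code that corrects a fraction $\sqrt{P_b}$ of errors. Its rate can tend to one, and by Markov's inequality it fails with probability at most $\sqrt{P_b}$.

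We expect Theorem \ref{thm:main}.i to hold for every invertible $G$ that is not a permutation matrix. Lemmas \ref{lem:count} and \ref{lem:rank} already hold in this generality, so what remains is to prove Lemma \ref{lem:erasure} for general symmetric channels.

\section*{Appendix}

It remains to establish the rank inequality used in Lemma \ref{lem:count}.

\begin{lemma}\label{lem:rank}
Let $G$ be invertible and not a permutation matrix, and let $\epsilon>0$. For all sufficiently large $n$, every choice of sites, and every choice of spaces $K_s$ of linear forms, the vector $Z=(K_s(V_s))_s$ satisfies
\begin{align*}
\sum_s\dim K_s\leq2H(Z)+\epsilon N.
\end{align*}
\end{lemma}

\begin{proof}
Identify a form with its pair of coefficient vectors $(\mu,\nu)$, so that its value is $U\mu+X\nu=U(\mu+M\nu)$. Then $H(Z)$ is the rank of the map $(\mu,\nu)\mapsto\mu+M\nu$ on $\mathcal{K}=\bigoplus_sK_s$. Let $\mathcal{D}$ be the kernel of this map, so that $\dim\mathcal{K}=H(Z)+\dim\mathcal{D}$. Dimensions do not change under field extension, and we work over the algebraic closure of GF(2).

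Call a diagonal matrix $B$ indexed by $[\ell]^k$ \emph{admissible} if its diagonal is constant on classes, and put
\begin{align*}
\hat B=B+G^{\otimes k}B(G^{\otimes k})^{-1}.
\end{align*}
Linear combinations and Kronecker products of admissible matrices are admissible. An admissible $N\times N$ matrix $A$ acts as a scalar on each $K_s$. If $(\mu,\nu)\in\mathcal{D}$, then $\nu=M^{-1}\mu$, and $(A\mu,A\nu)$ is an element of $\mathcal{K}$ with image $\hat A\mu$. Hence $\dim\mathcal{D}\leq H(Z)+\dim\ker\hat A$. It therefore suffices to find an admissible $A$ with $\dim\ker\hat A\leq\epsilon N$.

We first show that for every $r\geq1$ there is an admissible $B$, of some size $\ell^k$, with $\hat B^r\neq0$. Let $P$ be the diagonal projection onto the indices $(a,a)$ in $[\ell]^2$, and put $D=\hat P$. Some row $a$ of $G$ has ones in two columns $b\neq b'$. The entry of $G^{\otimes2}$ at $((a,a),(b,b'))$ is then $1$, so $P$ does not commute with $G^{\otimes2}$, and $D\neq0$. If $D$ is not nilpotent, take $B=P$.

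Suppose that $D$ is nilpotent. Both $P$ and its conjugate $P'=P+D$ are idempotent, which gives
\begin{align}\label{eqn:idempotent}
PD+DP=D+D^2.
\end{align}
Multiplying (\ref{eqn:idempotent}) by $D$ on the left and on the right, and adding, shows that $P$ commutes with $D^2$. So $\ker D^2$ is spanned by eigenvectors of $P$. This kernel strictly contains $\ker D$, and hence contains an eigenvector $z_0$ with $z_1=Dz_0\neq0$. Replacing $P$ by $\mathrm{Id}+P$ does not change $D$, so we may assume that $Pz_0=0$. Then (\ref{eqn:idempotent}) yields
\begin{align*}
Pz_0=0,\qquad Pz_1=P'z_0=P'z_1=z_1.
\end{align*}
Set
\begin{align*}
B=\sum_{b=1}^rP^{\otimes b}\otimes\mathrm{Id}^{\otimes(r-b)},\qquad
\zeta_a=z_1^{\otimes a}\otimes z_0^{\otimes(r-a)}\quad(0\leq a\leq r).
\end{align*}
The $b$th term of $\hat B$ is $(P^{\otimes b}+(P')^{\otimes b})\otimes\mathrm{Id}^{\otimes(r-b)}$. It maps $\zeta_a$ to zero if $b\leq a$, and to $\zeta_b$ if $b>a$. Thus $\hat B\zeta_a=\sum_{b>a}\zeta_b$, and $\hat B^r\zeta_0=\zeta_r\neq0$.

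In either case, $\hat B$ has a Jordan block $\Lambda$ that has a nonzero eigenvalue or has size greater than $r$. Choose $\lfloor n/k\rfloor$ disjoint groups of $k$ digit positions, and let $B_p$ act as $B$ on the $p$th group and as the identity elsewhere. Choose scalars $t_p$ that are linearly independent over the finite field generated by the eigenvalues of $\hat B$. Put $A=\sum_pt_pB_p$, so that $\hat A=\sum_pt_p\hat B_p$.

Bringing every factor to Jordan form splits $\hat A$ into a direct sum, with one summand for each choice of a Jordan block in every group. The summands in which $\Lambda$ is never chosen have total dimension at most $N(1-\ell^{-k})^{\lfloor n/k\rfloor}$. Consider a summand in which $\Lambda$ is chosen in group $p$. If $\Lambda$ has a nonzero eigenvalue, then the only eigenvalue of the summand is a nontrivial combination of the chosen scalars, so the summand is invertible. Otherwise $\Lambda$ has size $d>r$. The summand is then block bidiagonal with $d$ block rows and with $t_p\,\mathrm{Id}$ on the superdiagonal, so its kernel has at most a fraction $1/d$ of its dimension. Altogether,
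\begin{align*}
\frac1N\dim\ker\hat A\leq\frac1r+(1-\ell^{-k})^{\lfloor n/k\rfloor},
\end{align*}
which is at most $\epsilon$ if $r>1/\epsilon$ and $n$ is large.
\end{proof}

\end{document}
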